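# Near-optimal recovery by a nonconvex TV model under dense impulse noise and Matérn-type blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ image is blurred, and then all but a fraction $p$ of its pixels, at unknown random positions, are replaced by random values. The remaining pixels are exact. The blur is periodic and of Matérn type, with even order $2m$ and width $k$. We measure accuracy by the resolution, the worst ratio of the $\ell_1$ error to the total variation (TV) of the true image. For uniform impulses and small $p\gtrsim(\log n)/n$, we prove that the best possible resolution, up to logarithms of $n$, is $p^{-1}$ without blur and $p^{-1/2}$ once $k\ge p^{-1/2-1/(2m)}$. Thus blur makes the problem easier. This threshold is sharp, and $p^{-1/2}$ cannot be beaten even when the clean positions are known. Above the threshold, the optimal order is attained by the box-constrained TV model with exponential data fidelity. It is also attained by every iterate of the inexact proximal majorization-minimization (MM) method from a start computed in polynomial time. For uniform impulses and a wider blur, a centered square-root fidelity makes every stationary point attain it.

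## 1. Introduction

Image deblurring under impulse noise asks for an image $x^\star\in\Lambda:=[0,1]^{n\times n}$ from data
$$
b_i=\begin{cases}(Ax^\star)_i&\text{if pixel $i$ is clean},\\ U_i&\text{otherwise},\end{cases}
$$
where $A$ is a known blur, the $U_i$ are impulses, and the set of clean pixels is unknown. The classical approach combines an $\ell_1$ data fidelity with an edge-preserving regularizer [12]. At high noise levels, better images are obtained by detecting the impulses [3, 14] or by using a nonconvex fidelity [13, 15, 17]. A representative model is
$$
\min_{x\in\Lambda}\ \Theta(x):=\sum_i\theta\big(|(Ax)_i-b_i|\big)+\nu\,{\rm TV}(x),\qquad \theta(t):=1-e^{-t/h},\tag{1.1}
$$
where TV is the isotropic or anisotropic total variation. Zhang, Bai and Ng [17] studied it without the box. Li, Pan and Zeng [9] solved (1.1) by an inexact proximal MM method (iPMM), proved convergence to a stationary point, and restored blurred images with 90% of the pixels destroyed.

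Convergence to a stationary point does not say how close the output is to $x^\star$, or whether another method could do better. We study both questions in the following setting.

**Assumption 1 (blur).** The pixel grid is $\mathbb Z_n^2$, with $n$ a power of two and discrete Laplacian $\Delta$. The blur $A$ is a convolution with a nonnegative kernel of sum one, and
$$
A=WB,\qquad B:=(I-k^2\Delta)^{-m}.
$$
Here $m\ge1$ is an integer, $k\ge0$ is the width in pixels, and $W$ is an invertible convolution. The kernels of $W$ and $W^{-1}$ have $\ell_1$ norm at most $\kappa$, where $\kappa\ge2$.

The case $W=I$ is the discrete Matérn blur, and if also $k=0$ there is no blur.

**Assumption 2 (noise).** Each pixel is clean independently with probability $p\le1/2$. The impulses are independent of one another and of the clean set. We consider two cases.

- *Uniform noise.* Each $U_i$ is uniform on $[0,1]$.
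- *Robust noise.* The $U_i$ have unknown, possibly different, densities bounded by $\kappa$. An adversary may then overwrite up to $\epsilon_0pL^2$ pixels in each block of the partition into $L\times L$ squares. Overwritten pixels count as corrupted.

Here $L\le n$ is a power of two with $pL^2\ge C_0\log n$, and the constants $\epsilon_0,C_0$ are fixed in Section 2. Uniform noise is a special case of robust noise.

We say that an estimator $\widehat x$ has *resolution* $\ell$ if, for every $x^\star\in\Lambda$ and every admissible noise,
$$
\|\widehat x-x^\star\|_1\le\ell\,{\rm TV}(x^\star)\quad\text{with probability at least }2/3.
$$
This is the order of the error caused by displacing all edges by $\ell$ pixels.

The closest earlier theory is that of Hohage and Werner [8]. They use the smoothing of the forward operator to obtain rates for the $\ell_1$ fidelity as the corrupted set shrinks. We borrow this use of smoothing, but here the corrupted set is almost the whole image. The guarantees for dense corruption in [4, 11] concern incoherent or well-spread designs, and the recent TV risk bounds in [16] concern Gaussian noise. Finding a smooth surface among uniform random points is studied in [1, 7], and the exponent of our threshold is the one that governs the connect-the-dots problem [1]. Those works do not invert a blur or treat images of bounded variation. We know of no earlier minimax result for the present problem as $p\to0$.

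### 1.1. Main contribution

Put $k_*:=p^{-1/2-1/(2m)}$. In this summary Assumptions 1 and 2 hold, $p$ is small but at least of order $(\log n)/n$, and powers of $\log n$ are suppressed.

(i) We prove an error bound for (1.1) at every point of $\Lambda$ (Theorem 3.1). With $h$ of order $p$ and a value of $\nu$ independent of the image, global minimizers have resolution $p^{-1/2}(1+k_*/k)^{2m}$. For robust noise this is minimax optimal at every width $k\ge p^{-1/2}$.

(ii) We show that iPMM attains the bound. For fixed $m$, a start computed in polynomial time makes every iterate satisfy it (Theorem 4.1). For uniform noise and $k\ge p^{-1-3/(4m)}$, every stationary point of a centered square-root model has resolution $p^{-1/2}$, so any start will do (Theorem 4.2).

(iii) We prove the following minimax rates for uniform noise (Theorem 5.4).

| Blur width | Best possible resolution |
|---|---|
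| $0\le k\le p^{-1/(2m)}$ | $p^{-1}$ |
| $p^{-1/(2m)}\le k\le k_*$ | at least $p^{-1/2}k_*/k$, at most $\min\{p^{-1},p^{-1/2}(k_*/k)^{2m}\}$ |
| $k\ge k_*$ | $p^{-1/2}$ |

An estimator that is told the clean set cannot beat $p^{-1/2}$. Hence $k_*$ is exactly the width beyond which ignorance of that set costs nothing. In particular, a sufficiently blurred image can be restored more accurately, in the worst case, than an unblurred one. The bounds in the middle row do not match, and we leave that exponent open.

Section 2 collects local estimates for the blur and the noise. Section 3 proves the error bound, Section 4 treats the algorithm, and Section 5 proves optimality. Section 6 lists what remains open.

## 2. Notation and preliminaries

Write $N=n^2$. Positive constants $c,C$, with or without subscripts, depend only on $m$ and $\kappa$. Let $D_1,D_2$ be the forward differences, $D^\alpha=D_1^{\alpha_1}D_2^{\alpha_2}$, and $-\Delta=D_1^*D_1+D_2^*D_2$.

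For a power of two $\ell\le n$, let $\mathcal Q_\ell$ be the partition of the grid into $\ell\times\ell$ blocks. The maximum norm on a block $Q$ is $\|\cdot\|_Q$. Let $\mathcal P$ be the space of bivariate polynomials of degree at most $2m+1$, let $q=\dim\mathcal P$, and define the seminorm
$$
r_Q(f):=\min_{P\in\mathcal P}\|f-P\|_Q .
$$
If $\bar f_Q$ is a mean of $f$ over $Q$ with weights in $[0,C\ell^{-2}]$, the discrete Poincaré inequality gives
$$
\sum_{Q\in\mathcal Q_\ell}\sum_{i\in Q}|f_i-\bar f_Q|\le C\ell\,{\rm TV}(f).\tag{2.1}
$$

For a convolution, $\|\cdot\|$ is the $\ell_1$ norm of its kernel. It bounds the action on $\|\cdot\|_1$, $\|\cdot\|_\infty$ and TV. Put $H_t=e^{t\Delta}$. The heat kernel on $\mathbb Z$ is unimodal with maximum $O(t^{-1/2})$, so periodization and the semigroup property give
$$
\|D^\alpha H_t\|\le Ct^{-|\alpha|/2}\qquad(|\alpha|\le2m+5).\tag{2.2}
$$
Integrating $\Delta H_sf$ over $s\in[0,t]$, and using $B=\frac1{(m-1)!}\int_0^\infty t^{m-1}e^{-t}H_{k^2t}\,dt$, we get
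$$
\|f-H_tf\|_1\le C\sqrt t\,{\rm TV}(f),\qquad\|f-Bf\|_1\le Ck\,{\rm TV}(f).\tag{2.3}
$$

Until Section 5 we assume $k>0$ and write
$$
\lambda:=(L/k)^{2m},\qquad \mathcal E(z):=\sum_{Q\in\mathcal Q_L}L^2\min\{p,\|z\|_Q\}.
$$

### 2.1. Local polynomial approximation of blurred images

**Lemma 2.1.** *There are $c_1\in(0,1)$ and $\ell_0$ such that, on a block $Q$ of side $\ell\ge\ell_0$, every $P\in\mathcal P$ satisfies $|P(i)|\ge c_1\|P\|_Q$ at 95% or more of the pixels. For every side $\ell\ge1$, $\ell^2\|P\|_Q\le C\sum_{i\in Q}|P(i)|$.*

*Proof.* Suppose a univariate polynomial of degree at most $2m+1$ is bounded by $t$ at more than 2% of $\ell$ consecutive integers. For large $\ell$, we can interpolate at $2m+2$ of these points at mutual distance at least $c\ell$. This bounds the polynomial by $Ct$ at all $\ell$ integers.

Apply this fact along a row on which $|P|$ attains its maximum, and then along the columns through the 98% of good pixels in that row. This proves the first assertion. The second follows for $\ell\ge\ell_0$ and is trivial for $\ell<\ell_0$. ∎

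If $P$ attains $r_Q(f)$, then at each pixel with $|P(i)|\ge c_1\|P\|_Q$ we have
$$
|f_i|\ge c_1\|f\|_Q-2r_Q(f).\tag{2.4}
$$

**Lemma 2.2.** *For every image $e$ and every block side $\ell$,*
$$
\sum_{Q\in\mathcal Q_\ell}\ell^2r_Q(Ae)\le C\ell(\ell/k)^{2m}\,{\rm TV}(e),\qquad
\max_{Q\in\mathcal Q_\ell}r_Q(Ae)\le C(\ell/k)^{2m}\|e\|_\infty .
$$

*Proof.* Let $g=(-\Delta)^mAe$. The operator $-k^2\Delta(I-k^2\Delta)^{-1}=I-(I-k^2\Delta)^{-1}$ has norm at most 2. Hence ${\rm TV}(g)\le Ck^{-2m}{\rm TV}(e)$ and $\|g\|_\infty\le Ck^{-2m}\|e\|_\infty$. In Fourier variables one checks that, up to an additive constant,
$$
Ae=\frac1{(m-1)!}\int_0^\infty t^{m-1}H_tg\,dt=\frac1{m!}\int_0^\infty t^m(-\Delta)H_tg\,dt.\tag{2.5}
$$

The discrete Taylor formula at a corner of $Q$ gives
$$
r_Q(f)\le\min\Big\{\|f\|_Q,\ C\ell^{2m+2}\max_{|\alpha|=2m+2}\|D^\alpha f\|_Q\Big\}.
$$
By (2.2), $r_Q(H_tg)\le C\min\{1,(\ell^2/t)^{m+1}\}\|g\|_\infty$. The first integral in (2.5) now gives the second assertion.

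On an interval, the maximum of $|f|$ is at most its mean plus the variation of $f$. Applying this in both coordinates gives
$$
\sum_Q\ell^2\|f\|_Q\le\sum_{\alpha\in\{0,1\}^2}\ell^{|\alpha|}\|D^\alpha f\|_1 .
$$
By (2.2), $\|D^\alpha\Delta H_tg\|_1\le Ct^{-(|\alpha|+1)/2}{\rm TV}(g)$. Therefore
$$
\sum_Q\ell^2r_Q(\Delta H_tg)\le Ct^{-1/2}(1+\ell^2/t)\min\{1,(\ell^2/t)^{m+1}\}\,{\rm TV}(g).
$$
Since $m\ge1$, the integral of the right side against $t^m\,dt$ is at most $C\ell^{2m+1}{\rm TV}(g)$. This proves the first assertion. ∎

### 2.2. Local inversion of the blur

Because $B^{-1}$ is a local operator, the truncated quantity $\mathcal E$ is enough to control the image error.

**Lemma 2.3.** *If $\|e\|_\infty\le1$, then $\|e\|_1\le CL\,{\rm TV}(e)+C(p^{-1}+\lambda^{-1})\mathcal E(Ae)$.*

*Proof.* Put $w=We=B^{-1}Ae$. For $Q\in\mathcal Q_L$, let $\chi_Q\ge0$ be a smooth bump of scale $L$ and sum one, supported in the middle of $Q$. For $C_0$ large, $B^{-1}\chi_Q$ is supported in $Q$ and has $\ell_1$ norm at most $C(1+\lambda^{-1})$. Hence $\bar w_Q:=\langle w,\chi_Q\rangle=\langle Ae,B^{-1}\chi_Q\rangle$ satisfies
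$$
|\bar w_Q|\le\min\{\kappa,\ C(1+\lambda^{-1})\|Ae\|_Q\}\le C(p^{-1}+\lambda^{-1})\min\{p,\|Ae\|_Q\}.
$$
Now apply (2.1) to $w$ and use $\|e\|_1\le\kappa\|w\|_1$. ∎

### 2.3. Clean and corrupted pixels in a block

We fix
$$
\epsilon_0:=c_1/100,\qquad h:=\epsilon_0p/(4\kappa).
$$
For a block $Q$ and $P\in\mathcal P$, let $I_Q(P)=\{i\in Q:|b_i-P(i)|\le h\}$. A *candidate* is the solution with least coefficient norm of a consistent system of at most $q$ equations $P(i)=b_i\pm h$, $i\in Q$. A block of side $L$ has at most $(2L^2+1)^q$ candidates.

Every set $I_Q(P)$ is contained in $I_Q(P')$ for some candidate $P'$. Indeed, a minimal face of the polyhedron $\{P':I_Q(P')\supset I_Q(P)\}$ is the solution set of such a system.

**Lemma 2.4.** *Consider robust noise with $C_0$ large enough. With probability at least $1-n^{-2}$, the following hold for every $Q\in\mathcal Q_L$, whatever $x^\star$ and the adversary are.*

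(a) *$Q$ contains between $0.9pL^2$ and $1.1pL^2$ clean pixels.*

(b) *For every image $f$, inequality (2.4) fails at no more than $0.1pL^2$ clean pixels of $Q$.*

(c) *For every $P\in\mathcal P$, the set $I_Q(P)$ contains at most $2\epsilon_0pL^2$ corrupted pixels.*

(d) *For every image $f$,*
$$
\sum_{i\in Q\ {\rm corrupted}}e^{-|f_i-b_i|/h}\le2\epsilon_0pL^2\big(5+r_Q(f)/h\big).
$$

*Proof.* We use at most $n^C$ Chernoff bounds, each with failure probability at most $2e^{-cpL^2}$. Part (a) is immediate, since overwriting removes at most $0.01pL^2$ clean pixels.

For (b), the sets $\{i\in Q:|P(i)|<c_1\|P\|_Q\}$ have at most $0.05L^2$ elements. After normalizing $P$, they are determined by the signs of $2L^2$ affine functions on $\mathcal P$, so there are at most $n^C$ of them. By the Chernoff bound, each contains at most $0.1pL^2$ clean pixels.

For (c), form the candidates from the values $U_i$ instead of $b_i$. Condition on the at most $q$ values that define one candidate. Each other $U_i$ lies within $h$ of it independently, with probability at most $2\kappa h=\epsilon_0p/2$. So at most $\epsilon_0pL^2$ of the $U_i$ lie within $h$ of any polynomial. The adversary adds at most as many.

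For (d), let $P$ attain $r_Q(f)$ and apply (c) to $P+2jh$ for $j\in\mathbb Z$. The sets $I_Q(P+2jh)$ cover $Q$, and on the $j$th one $|f_i-b_i|\ge(2|j|-1)h-r_Q(f)$. Finally, $\sum_j\min\{1,e^{1+s-2|j|}\}\le5+s$ for $s\ge0$. ∎

## 3. Error bound for the nonconvex model

From now on $\nu:=C_1L\lambda$, where $C_1$ is a fixed sufficiently large constant. The parameters $h$ and $\nu$ depend on neither the image nor the impulse densities.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold with $k>0$. On the event of Lemma 2.4, every $x\in\Lambda$ satisfies*
$$
\|x-x^\star\|_1\le CL\Big(1+\frac\lambda p\Big)G(x),\qquad G(x):={\rm TV}(x^\star)+\frac{[\Theta(x)-\Theta(x^\star)]_+}{\nu}.
$$
*In particular, for the smallest admissible $L$, every global minimizer $x$ of (1.1) satisfies*
$$
\|x-x^\star\|_1\le C\sqrt{\frac{\log n}p}\Big(1+\frac{k_*\sqrt{\log n}}k\Big)^{2m}{\rm TV}(x^\star).\tag{3.1}
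$$

*Proof.* For real $s,t$, the inequality $|s|\le|t|+|s-t|$ gives
$$
\theta(|s|)-\theta(|t|)\le e^{-|t|/h}\,\theta(|s-t|).\tag{3.2}
$$
Put $y=Ax^\star$, $u=Ax$ and $z=u-y$. Fix $Q\in\mathcal Q_L$ and let $a=\|z\|_Q$. We bound from below
$$
F_Q:=\sum_{i\in Q}\big[\theta(|u_i-b_i|)-\theta(|y_i-b_i|)\big].
$$

A clean pixel contributes $\theta(|z_i|)\ge0$. By Lemma 2.4(a) and (b), at least $0.8pL^2$ clean pixels have $|z_i|\ge c_1a-2r_Q(z)$. Since $\theta$ is increasing, concave and $h^{-1}$-Lipschitz, each of them contributes at least $c_1\theta(a)-2r_Q(z)/h$.

By (3.2), a corrupted pixel contributes at least $-\theta(a)e^{-|u_i-b_i|/h}$. By Lemma 2.4(d) and $\theta\le1$, these contributions sum to at least $-2\epsilon_0pL^2(5\theta(a)+r_Q(u)/h)$. Hence
$$
F_Q\ge pL^2\Big(0.7c_1\theta(a)-\frac{2r_Q(z)+r_Q(u)}h\Big).
$$

The ratio $p/h$ is a constant, so $p\,\theta(a)$ is comparable to $\min\{p,a\}$. Summing over $Q$ and using Lemma 2.2 gives
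$$
\sum_QF_Q\ge c\,\mathcal E(z)-CL\lambda\big({\rm TV}(x)+{\rm TV}(x^\star)\big).
$$
Take $C_1$ at least twice the last constant $C$. Then
$$
\Theta(x)-\Theta(x^\star)\ge c\,\mathcal E(z)+\frac\nu2{\rm TV}(x)-\frac{3\nu}2{\rm TV}(x^\star).\tag{3.3}
$$
Thus ${\rm TV}(x)\le3G(x)$ and $\mathcal E(z)\le C\nu G(x)$. Lemma 2.3 with $e=x-x^\star$ gives the first assertion. The second follows from $G(x)={\rm TV}(x^\star)$ and $k_*^{2m}=p^{-m-1}$. ∎

**Remark 3.2.** **(a)** The $\ell_1$ fidelity admits no such bound. If $x^\star=0$ and most $b_i$ are positive, then a small positive constant image has a lower $\ell_1$-TV objective than $x^\star$, although ${\rm TV}(x^\star)=0$.

**(b)** Errors of size at most $\zeta$ in the clean values change $\Theta$ by at most $1.1pN\zeta/h\le CN\zeta$. Global minimizers then satisfy (3.1) with ${\rm TV}(x^\star)+N\zeta/\nu$ in place of ${\rm TV}(x^\star)$.

**(c)** Inequality (3.3) does not use the bound on $W^{-1}$. By (2.2), it therefore holds for the discrete Gaussian blur $A=H_{k^2}$ with every $m$. Since $\|z\|_1\le\mathcal E(z)/p$, inequality (2.3) gives resolution $C(k+L\lambda/p)$ for this blur. At $k=Lp^{-1/(2m+1)}$ this is $O(p^{-1/2-1/(2m+1)}\sqrt{\log n})$.

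## 4. Recovery by the inexact proximal MM method

Each step of iPMM inexactly minimizes a strongly convex model of the objective. We use two facts from [9, Section 4]. From any start in $\Lambda$ the objective values do not increase, and every accumulation point is stationary.

### 4.1. A start computed in polynomial time

The following start is a two-phase method in the sense of [3]. Its first phase is an exhaustive, blockwise form of the consensus fitting of Fischler and Bolles [6].

**Algorithm 1.**

1. In each $Q\in\mathcal Q_L$, choose a candidate $P$ that maximizes $|I_Q(P)|$, and put $I_Q=I_Q(P)$. Keep $Q$ if $|I_Q|\ge0.9pL^2$. Let $\mathcal I$ be the union of the sets $I_Q$ over the kept blocks.
2. Let $x^0$ minimize $p^{-1}\sum_{i\in\mathcal I}|(Ax)_i-b_i|+\nu\,{\rm TV}(x)$ over $\Lambda$.
3. Run iPMM on (1.1) from $x^0$.

For fixed $m$, steps 1 and 2 consist of polynomially many small linear systems and one linear or second-order cone program.

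**Theorem 4.1.** *Under the hypotheses of Theorem 3.1 and on the same event, $x^0$ and all later iterates and accumulation points $x$ of Algorithm 1 satisfy*
$$
\|x-x^\star\|_1\le CL(1+\lambda/p)\,{\rm TV}(x^\star).
$$

*Proof.* Put $y=Ax^\star$ and $z=Ax^0-y$. In a kept block, Lemma 2.4(b) and (c) show that $I_Q$ has at most $0.02c_1pL^2$ corrupted pixels and at least $0.7pL^2$ clean pixels satisfying (2.4) for $z$. Hence
$$
\frac1p\sum_{i\in I_Q}\big(|y_i+z_i-b_i|-|y_i-b_i|\big)\ge L^2\big(0.6c_1\|z\|_Q-2r_Q(z)\big).
$$
Compare $x^0$ with $x^\star$ in step 2 and apply Lemma 2.2. For $C_1$ large, this gives
$$
{\rm TV}(x^0)\le3\,{\rm TV}(x^\star),\qquad\sum_{Q\ {\rm kept}}L^2\|z\|_Q\le C\nu\,{\rm TV}(x^\star).
$$

A block with $r_Q(y)\le h$ is kept, because all its clean pixels lie in one set $I_Q(P)$. So the discarded blocks contribute at most $(p/h)\sum_QL^2r_Q(y)$ to $\mathcal E(z)$. By Lemma 2.2, $\mathcal E(z)\le C\nu\,{\rm TV}(x^\star)$.

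Now (3.2) and Lemma 2.4(a) and (d) yield
$$
\begin{aligned}
\Theta(x^0)-\Theta(x^\star)&\le\sum_Q\theta(\|z\|_Q)\sum_{i\in Q}e^{-|y_i-b_i|/h}+2\nu\,{\rm TV}(x^\star)\\
&\le C\mathcal E(z)+C\sum_QL^2r_Q(y)+2\nu\,{\rm TV}(x^\star)\le C\nu\,{\rm TV}(x^\star).
\end{aligned}
$$
Later iterates and their limits have no larger objective value, so Theorem 3.1 applies to them. ∎

### 4.2. An arbitrary start

For a wider blur, a different fidelity removes the need for a special start. Let
$$
\varphi(t):=2\big(\sqrt{|t|+p}-\sqrt p\big),\qquad\Phi(t):=\int_0^1\varphi(t-s)\,ds,
$$
and consider
$$
\min_{x\in\Lambda}\ \sum_i\big[\varphi((Ax)_i-b_i)-(1-p)\Phi((Ax)_i)\big]+\sqrt p\,\nu\,{\rm TV}(x).\tag{4.1}
$$
The first term is the fidelity $\theta_5$ of [9] with exponent $1/2$. The second subtracts the mean contribution of uniform impulses. It extends smoothly to a neighborhood of $\Lambda$, so (4.1) belongs to the model class of [9].

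**Theorem 4.2.** *Suppose that Assumption 1 holds and the noise is uniform. There are constants $C_2,C_3$ with the following property. Let*
$$
C_2\log n\le\sqrt p\,L\le2C_2\log n,\qquad p\ge\frac{4C_2\log n}n,\qquad k\ge C_3\,p^{-1-\frac3{4m}}(\log n)^{1+\frac1{2m}}.
$$
*Then, with probability at least $1-2n^{-2}$, every stationary point $x$ of (4.1) satisfies*
$$
\|x-x^\star\|_1\le Cp^{-1/2}\log n\ {\rm TV}(x^\star).
$$
*The same holds for every accumulation point of iPMM applied to (4.1) from any start in $\Lambda$.*

*Proof.* Let $R\le n$ be the power of two in $[L/\sqrt p,2L/\sqrt p)$, and put $\delta=\sqrt p/R\le p$. For $C_3$ large in terms of $C_2$, Lemma 2.2 gives $\lambda\le p$ and
$$
r_Q(Ae)\le\delta\quad\text{whenever $\|e\|_\infty\le1$ and $Q$ has side at most $R$}.\tag{4.2}
$$

As is usual for nonconvex M-estimators [10], we test stationarity against $x-x^\star$. Put $u=Ax$, $z=u-Ax^\star$ and $\psi(t)=|t|/\sqrt{|t|+p}$. There are $g_i\in\partial\varphi(u_i-b_i)$ such that
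$$
\sum_{i\ {\rm clean}}\psi(z_i)+\sqrt p\,\nu\big({\rm TV}(x)-{\rm TV}(x^\star)\big)\le|\langle\omega,z\rangle|,\tag{4.3}
$$
where $\omega_i=\mathbf 1_{\{i\ {\rm corrupted}\}}g_i-(1-p)\Phi'(u_i)$.

*Step 1: local moments of $\omega$.* We claim that, with probability at least $1-n^{-2}$,
$$
\Big|\sum_{i\in Q}\omega_iP(i)\Big|\le C(\ell+p^{-1/2})\log n\ \|P\|_Q\tag{4.4}
$$
for all $x\in\Lambda$, all choices of $g_i$, all blocks $Q$ of side $\ell\le R$, and all $P\in\mathcal P$.

By (4.2), the restriction of $u$ to $Q$ is within $2\delta$ of one of $(C/\delta)^q\le n^C$ fixed vectors $v\in[0,1]^Q$. These are obtained by clipping a $\delta$-net of polynomials. For fixed $v$, the variables
$$
\omega_i(v_i):=\mathbf 1_{\{i\ {\rm corrupted}\}}\varphi'(v_i-U_i)-(1-p)\Phi'(v_i)
$$
are independent, centered and bounded by $2p^{-1/2}$. Their variances are at most $2\int_0^1(t+p)^{-1}dt\le C\log n$. Bernstein's inequality gives (4.4) with $\omega_i(v_i)$ in place of $\omega_i$, for all $v$ and all $P$ in a $1/2$-net of the unit ball. By linearity it then holds for all $P$.

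The measure $|\varphi''|$ has total mass $4p^{-1/2}$, and $|\Phi''|\le4p^{-1/2}$. Consequently,
$$
|\omega_i-\omega_i(v_i)|\le|\varphi''|\big([v_i-U_i-2\delta,\ v_i-U_i+2\delta]\big)+8\delta p^{-1/2}.
$$
The right sides are independent, bounded by $Cp^{-1/2}$, and have means at most $C\delta p^{-1/2}=C/R$. By the Chernoff bound, their sum over $Q$ is at most $C(\ell+p^{-1/2}\log n)$ for all $Q$ and $v$. This proves (4.4).

*Step 2: summation over scales.* Let $\Pi_\ell$ be the orthogonal projection onto the images that are polynomial on each block of $\mathcal Q_\ell$. Then $\Pi_1=I$. The norm equivalence in Lemma 2.1 shows that $\Pi_\ell$ is bounded on $\ell_1$, block by block. Together with (4.4), it also gives
$$
|\langle\omega,f\rangle|\le C\log n\,(\ell^{-1}+p^{-1/2}\ell^{-2})\|f\|_1\quad\text{if }f=\Pi_\ell f,\ \ell\le R.\tag{4.5}
$$
Decompose
$$
z=\sum_{\ell<L}(\Pi_\ell-\Pi_{2\ell})z+(\Pi_L-\Pi_R)z+\Pi_Rz .
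$$

Lemma 2.2 gives $\|(\Pi_\ell-\Pi_{2\ell})z\|_1\le C\ell(\ell/k)^{2m}{\rm TV}(x-x^\star)$. By (4.5), the scales $\ell<L$ contribute at most $C\lambda\log n\,{\rm TV}(x-x^\star)$ to $|\langle\omega,z\rangle|$.

On a block $Q\in\mathcal Q_R$, (4.2) bounds the $\ell_1$ norm of $(\Pi_L-\Pi_R)z$ by
$$
C\min\Big\{\sum_{i\in Q}|z_i|,\ R^2\delta\Big\}\le C\sum_{i\in Q}\min\{|z_i|,\delta\}\le C\sqrt p\sum_{i\in Q}\psi(z_i).
$$
The first inequality is clear if $\|z\|_Q\le3\delta/c_1$. Otherwise Lemma 2.1 and (2.4) give $|z_i|\ge\delta$ on 95% of $Q$.

Finally, $|z_i|\le1$ implies $\|\Pi_Rz\|_1\le C\sum_i\psi(z_i)$. Applying (4.5) at the scales $L$ and $R$, and using $1/R\le\sqrt p/L\le p/(C_2\log n)$, we obtain
$$
|\langle\omega,z\rangle|\le C\sqrt p\,L\lambda\,{\rm TV}(x-x^\star)+\frac C{C_2}\,p\sum_{Q\in\mathcal Q_L}L^2\psi(\|z\|_Q),\tag{4.6}
$$
with $C$ independent of $C_2\ge1$.

*Step 3: the clean pixels.* On $\mathbb R_+$, the function $\psi$ is increasing, concave and $p^{-1/2}$-Lipschitz. As in Theorem 3.1, Lemmas 2.2 and 2.4 give
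$$
\sum_{i\ {\rm clean}}\psi(z_i)\ge0.8c_1p\sum_{Q\in\mathcal Q_L}L^2\psi(\|z\|_Q)-C\sqrt p\,L\lambda\,{\rm TV}(x-x^\star).
$$
Insert this and (4.6) into (4.3), take $C_1$ and $C_2$ large, and use $\psi(a)\ge\min\{p,a\}/\sqrt{2p}$. We get ${\rm TV}(x)\le3\,{\rm TV}(x^\star)$ and $\mathcal E(z)\le C\nu\,{\rm TV}(x^\star)$. Lemma 2.3 and $\lambda\le p$ finish the proof. ∎

## 5. Minimax resolution

Let $\ell_{\rm unif}$ and $\ell_{\rm rob}$ be the infima of the resolutions of all estimators under uniform and robust noise, respectively, with $L$ the smallest admissible block side. Let $\ell_{\rm or}$ be the infimum under uniform noise when the estimator is also given the clean set. Then $\ell_{\rm or}\le\ell_{\rm unif}\le\ell_{\rm rob}$.

Throughout this section Assumption 1 holds with $k\ge0$, and
$$
C_4(\log n)/n\le p\le c_4\tag{5.1}
$$
for a large constant $C_4$ and a small constant $c_4$. We read $k_*/0$ as $\infty$.

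### 5.1. Lower bounds

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one on $[-\frac12,\frac12]^2$ and is supported in $(-1,1)^2$. For a power of two $d$ and $a\in d\mathbb Z_n^2$, put
$$
\chi_{d,a}(i)=\chi\big((i-a)/d\big),\qquad\sigma_d=(1+k/d)^{-2m}.
$$
Distances between pixels are taken in the maximum norm. If $|\zeta_a|\le1$, the differences of order $j\le2m+1$ of $\sum_a\zeta_a\chi_{d,a}$ are $O(d^{-j})$. Hence
$$
w=\sigma_dB^{-1}\sum_a\zeta_a\chi_{d,a}\quad\text{satisfies}\quad\|w\|_\infty\le C,\qquad{\rm TV}(w)\le CN/d.\tag{5.2}
$$
For a single bump $f=\chi_{d,a}$ we have $d^2\le\|f\|_2^2\le4d^2$ and $\|D_1f\|_2^2\ge1$. Jensen's inequality in Fourier variables gives
$$
\sigma_d\|B^{-1}f\|_1\ge\sigma_d\langle f,B^{-1}f\rangle\ge\sigma_dd^2\Big(1+\frac{k^2}{4d^2}\Big)^m\ge cd^2.\tag{5.3}
$$

The next proof hides a coarse pattern under a faint random texture. The texture has little total variation, but it makes the clean values look like impulses. The density estimate uses Berman's idea of local nondeterminism [2].

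**Proposition 5.1.** *We have $\ell_{\rm or}\ge cp^{-1/2}$ and $\ell_{\rm unif}\ge c\min\{p^{-1},\,p^{-1/2}k_*/k\}$.*

*Proof.* *Step 1: the random image.* Let $d_0\le\ell$ be powers of two, to be chosen later. Let $\mathcal G$ be the sublattice of spacing $2^{m+2}\ell$, and let $M=|\mathcal G|=N/(2^{m+2}\ell)^2$. For powers of two $d\in[d_0,\ell]$, put
$$
\pi_d=\sqrt{d_0/d}+\sqrt{d/\ell},\qquad\tau_d=\delta_2\,\pi_d\,\frac d\ell\,\sigma_d .
$$
Note that $\sum_d\pi_d\le7$. Take independent random signs $\xi_a$ and independent $\zeta_{d,a}$ uniform on $[-1,1]$. Set
$$
y=\frac12+\delta_1\sigma_\ell\sum_{a\in\mathcal G}\xi_a\chi_{\ell,a}+\sum_d\tau_d\sum_a\zeta_{d,a}\chi_{d,a},\qquad x^\star=A^{-1}y.
$$
We call the last sum the texture. For small constants $\delta_1,\delta_2$, (5.2) gives $x^\star\in\Lambda$ and ${\rm TV}(x^\star)\le CN/\ell$.

The images $w_a=\sigma_\ell B^{-1}\chi_{\ell,a}$, $a\in\mathcal G$, have disjoint supports, and $\|w_a\|_1\ge c\ell^2$ by (5.3). Moreover,
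$$
\Big\|Wx^\star-\frac12-\delta_1\sum_a\xi_aw_a\Big\|_1\le C\delta_2N.
$$
Given an estimator $\widehat x$, let $\widehat\xi$ minimize the left side with $\widehat x$ in place of $x^\star$. Fix $\delta_2$ small relative to $\delta_1$. By the triangle inequality, there is $c_2>0$ such that $\|\widehat x-x^\star\|_1\le c_2\ell\,{\rm TV}(x^\star)$ forces $\widehat\xi$ and $\xi$ to differ in at most $M/4$ places.

A Hamming ball of radius $M/4$ has measure at most $e^{-M/8}$. By the distance form of Fano's inequality [5], the last event has probability at most $8(\mathsf I+\log2)/M$. Here $\mathsf I$ is the mutual information between $\xi$ and the observations. Thus resolution $c_2\ell$ is impossible if
$$
M\ge32\quad\text{and}\quad\mathsf I\le M/32.\tag{5.4}
$$
Below, $\eta$ is a small constant and $\ell\le\eta/p\le\eta n$, so $M\ge32$.

*Step 2: the oracle bound.* Omit the texture, and let $\ell$ be the largest power of two not exceeding $\eta p^{-1/2}$. Each clean pixel reveals at most one sign. Hence $\mathsf I\le pN\log2\le C\eta^2M$, and (5.4) holds. This proves the first assertion.

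*Step 3: crowded clean pixels.* For the second assertion we may suppose that $\eta\min\{p^{-1},p^{-1/2}k_*/k\}\ge2p^{-1/2}$, since otherwise Step 2 suffices. Let $\ell$ and then $d_0$ be the largest powers of two with
$$
\ell\le\eta\min\{p^{-1},p^{-1/2}k_*/k\},\qquad d_0\le\frac\eta{p\ell}.
$$
Then $1\le d_0\le\ell$.

Let $T$ be the set of clean pixels that have another clean pixel at distance less than $2d_0$. Let $S$ be the set of the other clean pixels. We have $\mathbb E|T|\le16d_0^2p^2N\le C\eta^2M$.

Let $Z$ consist of $T$ and the coefficients of all bumps that do not vanish identically on $T$. Then $b_T$ is a function of $Z$, and $Z$ reveals at most $|T|$ signs. Write $\rho$ for the conditional density of $b_{T^c}$ on $[0,1]^{T^c}$ given $(\xi,Z)$. Its existence follows from Step 4. The chain rule, comparison with the uniform law, and Jensen's inequality give
$$
\mathsf I\le\mathbb E|T|\log2+\mathbb E\log\int\rho^2 .\tag{5.5}
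$$

*Step 4: the second moment.* Condition on $(\xi,Z)$. The unrevealed texture coefficients are still independent and uniform, and they are independent of $S$. Call a set $J$ *admissible* if its points are at distance at least $2d_0$ from one another and from $T$. All subsets of $S$ are admissible.

Order an admissible set as $i_1,\dots,i_s$. Let $d(i_j)$ be the largest power of two $d\le\ell$ such that $i_j$ is at distance at least $2d$ from $T\cup\{i_1,\dots,i_{j-1}\}$. The texture bump of that scale nearest to $i_j$ equals one at $i_j$, and it vanishes on $T$ and at the earlier points. So the conditional density of $y_{i_j}$, given the earlier values, is at most $1/(2\tau_{d(i_j)})$. The joint density $\rho_J$ of $y_J$ therefore satisfies
$$
\|\rho_J\|_\infty\le\prod_{j=1}^s\frac1{2\tau_{d(i_j)}}.\tag{5.6}
$$

Deleting a set $J\subset S$ from the clean set leaves $T$ unchanged, and for fixed $J$ this operation is injective. Hence
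$$
\mathbb P(J\subset S\mid T)\le\Big(\frac p{1-p}\Big)^{|J|}\le(2p)^{|J|}.
$$
Now $\rho(b)=\mathbb E_S\,\rho_S(b_S)$. Let $S'$ be a conditionally independent copy of $S$. Integrating out the variables outside $S\cap S'$ gives
$$
\int\rho^2=\mathbb E_{S,S'}\int\rho_{S\cap S'}^2\le\sum_{J\ {\rm admissible}}(4p^2)^{|J|}\|\rho_J\|_\infty.\tag{5.7}
$$

Given $i_1,\dots,i_{j-1}$, at most $64d^2(|T|+j-1)$ choices of $i_j$ have $d(i_j)=d<\ell$, and at most $N$ have $d(i_j)=\ell$. Put $\beta=N/\ell^2+|T|$ and $\gamma=128p^2\sum_dd^2/\tau_d$. Then
$$
\sum_{i_j}\frac{4p^2}{2\tau_{d(i_j)}}\le\gamma(\beta+j-1).
$$
Insert (5.6) into (5.7) and sum over ordered tuples, starting with the last point. If $\gamma<1$, this gives
$$
\int\rho^2\le\sum_{s\ge0}\frac{\gamma^s}{s!}\,\beta(\beta+1)\cdots(\beta+s-1)=(1-\gamma)^{-\beta}.\tag{5.8}
$$

It remains to estimate $\gamma$. By the definition of $\pi_d$,
$$
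\frac{d^2}{\tau_d}\le C\ell\Big(\sqrt{d\ell}+k^{2m}d^{1-2m}\sqrt{d/d_0}\Big).
$$
Both terms are geometric in $d$. Using $d_0>\eta/(2p\ell)$ and $(k\ell)^{2m}\le\eta^{2m}p^{-2m-1}$, we get
$$
\gamma\le C\big(p^2\ell^2+p^2\ell k^{2m}d_0^{1-2m}\big)\le C\big(\eta^2+\eta^{1-2m}p^{2m+1}(k\ell)^{2m}\big)\le C\eta .
$$
Now (5.5) and (5.8) give $\mathsf I\le C\eta M$. For small $\eta$ this is (5.4). ∎

For robust noise the adversary can remove the crowded pixels. This yields a lower bound that matches Theorem 3.1.

**Proposition 5.2.** *If $k\ge p^{-1/2}$, then $\ell_{\rm rob}\ge cp^{-1/2}(k_*/k)^{2m}$.*

*Proof.* Let $d$ be the largest power of two not exceeding $\eta p^{-1/2}$, for a small constant $\eta$. Let $T$ be the set of clean pixels with another clean pixel at distance less than $2d$. We first show that the adversary can afford to overwrite $T$.

For a cell in $\mathcal Q_{2d}$, count the clean pixels in the $3\times3$ array of cells centered at it. Let $X$ be this count if it is at least two, and zero otherwise. The count has mean at most $36\eta^2$, so
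$$
\mathbb E\,\eta^{-X}\le1+\sum_{j\ge2}\frac{(36\eta)^j}{j!}\le1+C\eta^2 .
$$
A block $Q\in\mathcal Q_L$ has at most $pL^2/\eta^2$ cells, and their values of $X$ sum to at least $|T\cap Q|$. The cells split into 16 classes, within each of which these values are independent. Hence, for small $\eta$,
$$
\mathbb P\big(|T\cap Q|>\epsilon_0pL^2\big)\le16\,e^{CpL^2}\eta^{\epsilon_0pL^2/16}\le n^{-4}.
$$
Fix such an $\eta$.

Since $k\ge d$, we have $\sigma_d/p\ge c(k_*/k)^{2m}$. If $\sigma_d/p$ is below a large constant, the assertion follows from the oracle bound. Otherwise take a random sign $\xi$ and independent $\zeta_a$ uniform on $[-1,1]$, and set
$$
y=\frac12+\frac\xi8+p\sum_a\zeta_a\chi_{d,a},\qquad x^\star=A^{-1}y .
$$
By (5.2), $\|x^\star-\frac12-\frac\xi8\|_\infty\le\frac1{16}$ and ${\rm TV}(x^\star)\le CNp/(\sigma_dd)$.

Given $\xi$, each $y_i$ has a density $\rho_i\le1/(2p)$, and values at mutual distance at least $2d$ are independent. Give $U_i$ the density $(1-p\rho_i)/(1-p)\le2$ on $[0,1]$. Let the adversary replace each $b_i$, $i\in T$, by an independent draw from $\rho_i$. If this is always done, the $b_i$ are independent and uniform on $[0,1]$ for either value of $\xi$. The adversary's budget prevents it with probability at most $n^{-2}$.

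So no rule determines $\xi$ with probability $2/3$. On the other hand, an estimate with $\ell_1$ error less than $N/16$ determines $\xi$ through its mean. Thus $\ell_{\rm rob}\ge cd\sigma_d/p$, which is the assertion. ∎

### 5.2. The rates

For a narrow blur, a local quantile filter supplies the remaining upper bound.

**Lemma 5.3.** *We have $\ell_{\rm unif}\le C(k+p^{-1}\sqrt{\log n})$.*

*Proof.* Put $y=Ax^\star$, and use blocks whose side $R\le n$ is a sufficiently large multiple of $p^{-1}\sqrt{\log n}$. Let $F_Q$ and $G_Q$ be the empirical distribution functions of $b$ and $y$ on $Q$. For $t\in[0,1]$,
$$
\mathbb EF_Q(t)=(1-p)t+pG_Q(t).
$$
Apply Hoeffding's inequality at $O(1/p)$ quantiles of this function and at their left limits. With probability at least $1-n^{-2}$, we get $\|F_Q-\mathbb EF_Q\|_\infty\le p/8$ for all $Q$.

On $Q$, let $\widehat y$ equal the least $t\in[0,1]$ with $F_Q(t)-(1-p)t\ge p/2$. Then $G_Q(t)\ge3/8$ and $G_Q(t-)\le5/8$. So $t$ differs from the mean of $y$ on $Q$ by at most $8/3$ times the mean absolute deviation of $y$ on $Q$. By (2.1), $\|\widehat y-y\|_1\le CR\,{\rm TV}(x^\star)$.

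By (2.3), $\|y-Wx^\star\|_1\le Ck\,{\rm TV}(x^\star)$. The estimator $W^{-1}\widehat y$ proves the lemma. ∎

**Theorem 5.4.** *Under Assumptions 1 and 2 and condition (5.1), the following hold.*

(i) *For every $k\ge0$, $\ell_{\rm or}\ge cp^{-1/2}$.*

(ii) *For every $k\ge0$,*
$$
c\min\Big\{\frac1p,\ \frac{1+k_*/k}{\sqrt p}\Big\}\le\ell_{\rm unif}\le C(\log n)^{m+\frac12}\min\Big\{\frac1p,\ \frac{(1+k_*/k)^{2m}}{\sqrt p}\Big\}.
$$

(iii) *For every $k\ge p^{-1/2}$,*
$$
c\,\frac{(1+k_*/k)^{2m}}{\sqrt p}\le\ell_{\rm rob}\le C(\log n)^{m+\frac12}\,\frac{(1+k_*/k)^{2m}}{\sqrt p}.
$$

*Global minimizers of (1.1) and the iterates of Algorithm 1 attain the upper bound in (iii). They also attain the upper bound in (ii) when $k\ge k_*$.*

*Proof.* The lower bounds follow from Propositions 5.1 and 5.2. The upper bounds involving $k_*/k$ follow from (3.1) and Theorem 4.1. The upper bound involving $1/p$ follows from Lemma 5.3 when $k\le1/p$. When $k>1/p\ge k_*$, it follows from (3.1). ∎

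## 6. Conclusion

For Matérn-type blurs of width at least $k_*$, the nonconvex model (1.1) restores an image from dense impulse noise as accurately, in the minimax sense and up to logarithms, as any method that knows the clean pixels. The inexact proximal MM method attains this accuracy from a computable start. For uniform noise and wider blurs, it does so from any start on model (4.1). Without blur, every estimator loses a factor of order $p^{-1/2}$. The reason is that blur suppresses the faint texture that could otherwise disguise clean pixels as impulses.

The optimality results assume exact clean values, and the constants are not optimized. We have not determined the exponent for uniform noise when $p^{-1/(2m)}\ll k\ll k_*$, or the smallest width for which Theorem 4.2 holds. Blurs whose transfer function has zeros, such as the average blur, are not covered.
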